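\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\stq}{\preceq_{\mathrm{STQ}}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\post}[2]{\par\smallskip\noindent
  \makebox[5em][l]{(#1)}\parbox[t]{\dimexpr\linewidth-5em}{#2}\par\smallskip}

\title{How Much of the Extended Harper Identity Can Be Saved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Extended Harper Identity prescribes what to believe after contracting by $A$ and then revising by $B$. Booth and Chandler showed that it cannot in general hold for all $B$. We ask for how many $B$ it can hold. We work in a finitely generated propositional language, with revision satisfying the AGM postulates and the first two Darwiche--Pearl postulates. Among all plausibility orderings, exactly one then satisfies the identity for the greatest number of inequivalent $B$: the output of the Synchronous TeamQueue (STQ) combinator. It does so for more than a third of them, and no larger fraction can be guaranteed. Next we let each world be a model of $B$ independently with probability $p$, and find the exact worst-case guarantee for every $p$. STQ is optimal in every instance iff $p\geq 1/2$, and optimal in the worst case iff $p\geq 1-1/\sqrt3$. Its guarantee vanishes as $p\to0$, whereas orderings that may violate even the single-step Harper Identity retain the sharp constant $0.1619\ldots$. Finally, we determine the values of $p$ for which STQ is the optimal way to combine $n$ arbitrary orderings.
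\end{abstract}

\section{Introduction}

The Harper Identity \cite{harper} reduces single-step contraction to revision. An agent who gives up $A$ keeps those of her beliefs that would have survived learning $\neg A$. A theory of iterated change must also say what becomes of her \emph{conditional} beliefs, the ones she would hold after a further revision by $B$.

Booth and Chandler \cite{bc16} considered applying the same recipe to these, under the name of the Extended Harper Identity (EHI), and proved that it trivialises AGM revision. They replaced it by weaker principles, required of every $B$, which led to the TeamQueue combinators and in particular to Synchronous TeamQueue (STQ). They left open the normative case for STQ. Later they showed that it gives the lexicographically flattest ordering that preserves the conditional beliefs common to its two inputs, and hence the rational closure of those beliefs \cite{bc19,lm}. This has since been extended to any number of orderings \cite{cb25}.

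None of these results says how often EHI itself comes out true. Instead of weakening the identity and requiring it of every $B$, one can leave it intact and require it of as many $B$ as possible. It is not clear beforehand that this selects a unique ordering, or a sensible one. The best ordering might sacrifice common conditional beliefs, or even the Harper Identity, which is just the one instance $B=\top$. Nor is it clear that any fixed fraction of the instances can be saved as the language grows.

The closest work that we know of is in choice theory. Measuring rationality by the largest consistent set of observed choices is an idea of Houtman and Maks \cite{hm}. Nishimura and Ok \cite{no} approximate an incomplete preference by a complete one, adding up over all menus the number of alternatives on which the two choice sets differ. They show that a best approximation is a maximal completion, and give a sufficient condition for it to be the so-called canonical completion. We count the menus on which the choice sets differ at all. For this count the canonical completion turns out to be uniquely best for every finite partial order.

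After fixing notation (Section 2), we use this fact to show that, given the first two Darwiche--Pearl postulates, STQ is the unique best approximation to EHI (Section 3). Under the same assumption we then compute exactly how much of EHI can be guaranteed for random inputs, and how much of that is lost by imposing the usual postulates for contraction (Section 4). We next drop the assumption and find exact thresholds for the optimality of STQ on $n$ arbitrary orderings (Section 5). Section 6 lists some remaining questions. All proofs are in the appendix.

\section{Preliminaries}

We use the framework of \cite{bc16}, whose results we cite by their numbers in the arXiv version. The language is propositional and finitely generated, $W$ is its set of worlds, and $\mods{A}$ is the set of models of $A$. Sentences, taken up to equivalence, thus correspond to subsets of $W$. Our semantic results hold for any finite $W$, and in our families of examples $|W|$ can be taken to be a power of two.

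A belief state $\Psi$ has a belief set $[\Psi]$. Revision satisfies the AGM postulates \cite{agm}, so $\Psi$ has a total preorder (\emph{tpo}) $\preceq_\Psi$ on $W$ such that the models of $[\Psi*B]$ are $\min(\preceq_\Psi,\mods{B})$ \cite{km}. We write $\prec$ and $\sim$ for the strict and symmetric parts of a tpo, and display it as a list $\langle T_1,\dots,T_k\rangle$ of levels, most plausible first. The contracted sentence $A$ is never a tautology. The two identities are:
\post{HI}{$[\Psi\div A]=[\Psi]\cap[\Psi*\neg A]$}
\post{EHI}{$[(\Psi\div A)*B]=[\Psi*B]\cap[(\Psi*\neg A)*B]$}
\noindent
Write $\preceq_1$ for $\preceq_\Psi$ and $\preceq_2$ for $\preceq_{\Psi*\neg A}$, and define the \emph{target}
\[
H(S)=\min(\preceq_1,S)\cup\min(\preceq_2,S)\qquad(S\subseteq W).
\]
EHI holds for $B$ iff $\min(\preceq_{\Psi\div A},\mods{B})=H(\mods{B})$. In particular, HI says that the first level of $\preceq_{\Psi\div A}$ is $H(W)$.

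A \emph{TeamQueue} combinator builds a tpo level by level. At each step it selects one or both of $\preceq_1,\preceq_2$, and their minimal worlds among those not yet placed form the next level. Both are selected at the first step. STQ selects both at every step, so its output $\stq$ has levels
\begin{equation}\label{peel}
T_i=H\bigl(W\setminus(T_1\cup\dots\cup T_{i-1})\bigr).
\end{equation}

The first two postulates of Darwiche and Pearl \cite{dp}, and their counterparts for contraction \cite{chopra}, are as follows.
\post{CR$*$1,2}{$\preceq_{\Psi*A}$ coincides with $\preceq_\Psi$ on $\mods{A}$, and also on $\mods{\neg A}$.}
\post{CR$\div$1,2}{$\preceq_{\Psi\div A}$ coincides with $\preceq_\Psi$ on $\mods{\neg A}$, and also on $\mods{A}$.}
\noindent
CR$*$1,2 holds for natural, restrained and lexicographic revision. The last of these \cite{nayak} places all models of the input below all other worlds. An \emph{instance} will be a partition of $W$ into two sides $X,Y$, together with tpos $\preceq_1,\preceq_2$ that coincide on each side. These are the `$X$-variants' of \cite{bc16}. Under CR$*$1,2, each $\Psi$ and $A$ give an instance with $X=\mods{A}$. On an instance every TeamQueue output satisfies CR$\div$1,2, that is, it coincides with $\preceq_1$ on each side \cite[Proposition 7]{bc16}.

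\begin{definition}
The \emph{agreement set} of a tpo $\preceq$ with a target $H$ is
\[
\Ag(\preceq)=\{S\subseteq W\mid \min(\preceq,S)=H(S)\}.
\]
Given a random subset $S$ of $W$, the \emph{share} of $\preceq$ is the probability that $S\in\Ag(\preceq)$. We denote it by $\sh_p(\preceq)$ when each world lies in $S$ independently with probability $p\in(0,1)$. Throughout, $q=1-p$.
\end{definition}

Thus $\sh_{1/2}(\preceq_{\Psi\div A})$ is the fraction of all inequivalent $B$ for which EHI holds. Larger values of $p$ favour logically weak inputs, and smaller values favour strong ones.

\section{An optimality result}

On an instance, the target comes from a single partial order. For a strict partial order $\lhd$, let $\min(\lhd,S)$ be the set of $y\in S$ such that $x\lhd y$ for no $x\in S$. The following observation is implicit in the proof of \cite[Proposition 6]{bc16}.

\begin{proposition}\label{pareto}
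Given an instance, put $x\lhd y$ iff $x\prec_1y$ and $x\prec_2y$. Then $H(S)=\min(\lhd,S)$ for all $S$.
\end{proposition}

For a target $H=\min(\lhd,\cdot)$, the tpo defined by \eqref{peel} is the \emph{canonical completion} of $\lhd$ \cite{no}. Our first theorem compares it with an arbitrary tpo, which need not extend $\lhd$.

\begin{theorem}\label{main}
Let $\lhd$ be a strict partial order on a finite set $W$, with canonical completion $\preceq^\circ$, and let $H=\min(\lhd,\cdot)$. For every tpo $\preceq$ there is an injection $f:\Ag(\preceq)\to\Ag(\preceq^\circ)$ such that $S\subseteq f(S)$ for all $S$, and which is onto only if ${\preceq}={\preceq^\circ}$.
\end{theorem}

So the inputs on which a rival ordering satisfies EHI can be matched with distinct inputs, logically no stronger, on which STQ satisfies it, and STQ still has some left over.

\begin{corollary}\label{unique}
Give each subset of $W$ a positive weight, with supersets weighing at least as much as their subsets. On every instance, $\stq$ is the unique tpo whose agreement set has maximal weight. In particular, it uniquely maximises $\sh_p$ for each $p\geq1/2$.
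\end{corollary}

No postulate for contraction is assumed here. Given CR$*$1,2, the sole demand that EHI fail for as few $B$ as possible yields HI, CR$\div$1,2, the preservation of all common conditional beliefs, and rational closure. For natural or restrained revision it selects natural contraction, by \cite[Proposition 10]{bc16}. For lexicographic revision it selects the STQ-lex contraction of \cite{bc16}.

STQ can win by a single input, and the bound $p\geq1/2$ cannot be lowered.

\begin{example}\label{half}
Let $|M|=m\geq1$, ${\preceq_\Psi}=\langle\{a_0\},\{a\},M,\{b_0\},\{b\}\rangle$ and $\mods{\neg A}=\{b_0,b\}$, and let revision be lexicographic. Two TeamQueue outputs are
\[
{\stq}=\langle\{a_0,b_0\},\{a,b\},M\rangle,\qquad
{\preceq}=\langle\{a_0,b_0\},\{a\},M\cup\{b\}\rangle .
\]
They treat alike all sets that meet $\{a_0,b_0\}$. Among the other sets, $\stq$ fails on the $2^m-1$ that contain $b$, omit $a$ and meet $M$, while $\preceq$ fails on the $2^m$ that contain $a$ and $b$. Hence
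\[
\sh_p(\stq)-\sh_p(\preceq)=q^2\bigl(p^2-pq(1-q^m)\bigr).
\]
For any $p<1/2$ this is negative once $m$ is large. The example also separates our count from the distance of \cite{no}. That distance charges $m2^{m-1}$ for the failures of $\stq$ just listed and $2^m$ for those of $\preceq$, and so prefers $\preceq$ when $m\geq3$.
\end{example}

\section{Guarantees: serving the queues in batches}

We now ask how good the best approximation is.

\begin{definition}
The \emph{guarantee} of a class of tpos at $p$ is the infimum, over all finite $W$ and all instances, of the largest value of $\sh_p$ attained within the class.
\end{definition}

The hardest case to keep in mind is that of two long queues, each with its own worlds at the front. EHI then asks that the first $B$-world in one queue be tied with the first $B$-world in the other. STQ ties only worlds at equal depths, so for small $p$ it rarely complies. One can do better by putting $s$ worlds from each queue into every level. This succeeds when the first level to contain a $B$-world contains exactly one from each queue. For unending queues the probability of that event is
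\[
c_s(p)=\frac{s^2p^2q^{2s-2}}{1-q^{2s}}.\qquad\text{We put}\qquad c(p)=\max_{s\geq1}c_s(p).
\]
The maximum exists because $c_s(p)\to0$ as $s\to\infty$.

In a general instance the fronts of the queues overlap, and contain tied groups of any size. The main step of this section shows that suitable batches still do as well. We measure a batch by the sum of the \emph{odds} that its groups contain a $B$-world, a device borrowed from optimal stopping \cite{bruss}, and round the two ends of the batch at random.

\begin{proposition}\label{batch}
Let each world $w$ lie in $S$ independently with probability $p_w\in[p,1)$, where $p>0$. On every instance, some tpo whose first level includes $H(W)$ has share greater than $c(p)$.
\end{proposition}

Since its first level includes $H(W)$, this tpo removes $A$ and adds no beliefs. It may, however, remove more than HI allows, and it may create ties that CR$\div$1,2 forbids. The next theorem shows that the bound is exact, and gives the cost of ruling out either liberty.

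\begin{theorem}\label{guar}
For every $p\in(0,1)$:
\begin{itemize}
\item[(a)] the guarantee of the class of all tpos is $c(p)$;
\item[(b)] the guarantee of the tpos satisfying HI is $\min\{p,\;p^2+q^2c(p)\}$;
\item[(c)] the guarantee of the tpos satisfying CR$\div$1,2 is $p/(2-p)$, and $\sh_p(\stq)>p/(2-p)$ on every instance.
\end{itemize}
Each infimum is approached by instances in which revision is lexicographic and $A\in[\Psi]$.
\end{theorem}

Some values, to three decimal places, are as follows.
\begin{center}
\begin{tabular}{lccc}
 & all tpos & HI & CR$\div$1,2 (and STQ)\\ \hline
$p=1/2$ & $0.333$ & $0.333$ & $0.333$\\
$p=1/10$ & $0.180$ & $0.100$ & $0.053$\\
$p\to0$ & $0.162$ & $0$ & $0$
\end{tabular}
\end{center}

\begin{corollary}\label{const}
(a) $c(p)=p/(2-p)$ iff $p\geq1-1/\sqrt3$. In particular, $c(1/2)=1/3$.

(b) Let $\kappa=\max_{\lambda>0}\lambda^2/(e^{2\lambda}-1)=0.1619\ldots$. For every instance and all independent probabilities $p_w\in(0,1)$, some tpo has share at least $\kappa$. This is false for every larger constant.
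\end{corollary}

There are therefore three regimes. For $p\geq1/2$, STQ is best on every instance. For $1-1/\sqrt3\leq p<1/2$ it can be beaten on particular instances, but its guarantee cannot be improved. Below $1-1/\sqrt3\approx0.423$ batching has the better guarantee. A guarantee that stays away from zero as $p\to0$ is available only if both HI and CR$\div$1,2 may be violated.

The tpo in Corollary \ref{const}(b) depends on the probabilities, and their independence cannot simply be dropped. Let $\preceq_\Psi$ be the linear order $x\prec y_1\prec\dots\prec y_m$, let $\mods{A}=\{x\}$, and revise lexicographically. Agreement on $S_j=\{x,y_j,\dots,y_m\}$ requires $x\sim y_j\prec y_k$ for all $k>j$. So if $S$ is uniform on $S_1,\dots,S_m$, no tpo has share above $1/m$.

\section{Lifting the domain restriction}

Corollary \ref{unique} fails for arbitrary pairs of tpos.

\begin{example}
Let ${\preceq_1}=\langle\{w\},\{x\},\{y,z\}\rangle$ and ${\preceq_2}=\langle\{w\},\{y\},\{x,z\}\rangle$. Then ${\stq}=\langle\{w\},\{x,y\},\{z\}\rangle$ fails on $\{x,z\}$ and $\{y,z\}$. The tpo $\langle\{w\},\{x,y,z\}\rangle$ fails only on $\{x,y,z\}$.
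\end{example}

Here the rival wins by dropping a conditional belief that the two inputs share. In the notation of \cite{bc16}, it violates
\post{$\oplus$UB}{$\min(\preceq,S)\subseteq H(S)$ for all $S\subseteq W$.}
\noindent
We can say exactly when STQ is optimal, with or without this constraint on its rivals. We do so for any number of orderings, as needed for parallel contraction \cite{cb25}. For a \emph{profile} $\preceq_1,\dots,\preceq_n$ of tpos, let $H(S)=\bigcup_i\min(\preceq_i,S)$. A TeamQueue output now selects a non-empty set of orderings at each step, and $\stq$ is again given by \eqref{peel}. All TeamQueue outputs satisfy $\oplus$UB \cite[Section 4]{cb25}.

\begin{theorem}\label{nary}
Let $n\geq2$ and $p\in(0,1)$.
\begin{itemize}
\item[(a)] $\stq$ maximises $\sh_p$ among the tpos satisfying $\oplus$UB, for every profile of $n$ tpos on a finite set, iff $p^n+q^n\geq q$. It is then the unique maximiser. The same holds among the TeamQueue outputs.
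\item[(b)] $\stq$ maximises $\sh_p$ among all tpos, for every such profile, iff $2p^n+q^n\geq1$. It is the unique maximiser if this inequality is strict.
\end{itemize}
\end{theorem}

For $n=2$ the two conditions read $p\geq1/2$ and $p\geq2/3$. So even without CR$*$1,2, STQ satisfies EHI for more inputs than any other ordering that keeps the common conditional beliefs. This is special to pairs. For $n=3$ the condition in (a) reads $p\geq2/3$, and at $p=1/2$ it fails for every $n\geq3$. The connection between STQ and rational closure holds for all $n$ \cite{cb25}, but the argument from counting inputs does not.

\section{Conclusions}

Given the first two Darwiche--Pearl postulates, EHI determines a posterior ordering even though it cannot always be satisfied: STQ is its unique best approximation, and saves more than a third of its instances. This supplies an argument for STQ that does not presuppose a preference for flat orderings. The argument depends on giving weak inputs at least as much weight as strong ones. When strong inputs predominate, the standard postulates for contraction have a cost, whose worst-case value is given by Theorem \ref{guar}.

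We leave two questions open. The proof of Proposition \ref{batch} uses the two sides of an instance, and we do not know whether $c(p)$ can be guaranteed for arbitrary pairs of tpos. Also, for $p<1/2$ we have found the best guarantee but not the best tpo on each instance, and we do not know whether that tpo can be computed in time polynomial in $|W|$.

\setcounter{proposition}{0}
\setcounter{theorem}{0}
\setcounter{corollary}{0}

\section*{Appendix}

\begin{proposition}
Given an instance, put $x\lhd y$ iff $x\prec_1y$ and $x\prec_2y$. Then $H(S)=\min(\lhd,S)$ for all $S$.
\end{proposition}

\begin{proof}
The inclusion $H(S)\subseteq\min(\lhd,S)$ is immediate. Let $y\in S\setminus H(S)$, and choose $x,z\in S$ with $x\prec_1y$ and $z\prec_2y$. If $x$ is on the same side as $y$, then $x\lhd y$. If $z$ is, then $z\lhd y$. Otherwise $x$ and $z$ are on the same side, so one of them is weakly below the other in both tpos. That world is strictly below $y$ in both. In every case $y\notin\min(\lhd,S)$.
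\end{proof}

Theorems \ref{main} and \ref{nary} use a common decomposition. Let $H$ be the target of a partial order or of a profile, let $\preceq^\circ$ be given by \eqref{peel}, and let $\preceq$ be any tpo. Put $D=H(W)$. For either kind of target, $S\cap D\subseteq H(S)$ for all $S$. Restricting the partial order or profile to $W\setminus D$ restricts $H$ and $\preceq^\circ$ accordingly, so sets that miss $D$ can be handled by induction.

Every other set is uniquely of the form $Z\cup R$, with $\emptyset\neq Z\subseteq D$ and $R\subseteq W\setminus D$. It lies in $\Ag(\preceq^\circ)$ iff $H(Z\cup R)=Z$. For fixed $R$, call such a $Z$
\begin{itemize}
\item[-] a \emph{gain} if $Z\cup R\in\Ag(\preceq^\circ)\setminus\Ag(\preceq)$;
\item[-] a \emph{loss} if $Z\cup R\in\Ag(\preceq)\setminus\Ag(\preceq^\circ)$.
\end{itemize}

\begin{lemma}\label{exch}
For $R=\emptyset$ there are no losses, and $D$ is a gain unless it lies within one level of $\preceq$. For $R\neq\emptyset$, let $M=\min(\preceq,R)$, and let $K$ be the set of worlds of $D$ in the same $\preceq$-level as $M$. Then:
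\begin{itemize}
\item[(i)] every loss $Z$ satisfies $Z\subseteq K$ and $H(Z\cup R)=Z\cup M$;
\item[(ii)] every $Z\subseteq D$ that meets $K$ and satisfies $H(Z\cup R)=Z$ is a gain.
\end{itemize}
\end{lemma}

\begin{proof}
The claims for $R=\emptyset$ follow from $H(Z)=Z$ for $Z\subseteq D$.

For (i), the set $\min(\preceq,Z\cup R)=H(Z\cup R)$ includes $Z$ and differs from it, so it also contains a world of $R$. Hence $Z$ and $M$ lie in one $\preceq$-level, and the set equals $Z\cup M$.

For (ii), we have $Z\cup R\in\Ag(\preceq^\circ)$. If $\min(\preceq,Z\cup R)$ were $Z$, it would contain a world of $K$. It would then include $M$, which is non-empty and disjoint from $Z$, a contradiction.
\end{proof}

\begin{theorem}
Let $\lhd$ be a strict partial order on a finite set $W$, with canonical completion $\preceq^\circ$, and let $H=\min(\lhd,\cdot)$. For every tpo $\preceq$ there is an injection $f:\Ag(\preceq)\to\Ag(\preceq^\circ)$ such that $S\subseteq f(S)$ for all $S$, and which is onto only if ${\preceq}={\preceq^\circ}$.
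\end{theorem}

\begin{proof}
We use induction on $|W|$, the empty case being trivial. On subsets of $W\setminus D$, let $f$ be the map given by the inductive hypothesis. On sets that meet $D$ and lie in both agreement sets, let $f$ be the identity. It remains to send losses to gains.

Fix $R\neq\emptyset$, take $M$ and $K$ as in Lemma \ref{exch}, and let
\[
E=\{d\in D\mid d\lhd y\text{ for some }y\in M\}.
\]
Every world outside $D$ has a world of $D$ below it in $\lhd$, so every world of $M$ has a world of $E$ below it. Let $Z$ be a loss. By (i), $\min(\lhd,Z\cup R)=Z\cup M$, which has two consequences. First, $Z\cap E=\emptyset$. Second, every world of $R\setminus M$ has a world of $Z\cup M$ below it. By transitivity, every world of $R$ therefore has a world of $Z\cup E$ below it, that is, $H(Z\cup E\cup R)=Z\cup E$. Since $\emptyset\neq Z\subseteq K$, (ii) shows that $Z\cup E$ is a gain. Put
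\[
f(Z\cup R)=Z\cup E\cup R.
\]
The image determines $R$, hence $E$, hence $Z$. It meets $D$ and lies outside $\Ag(\preceq)$, so it differs from the values assigned earlier. Thus $f$ is injective.

Suppose that $f$ is onto. By the inductive hypothesis, $\preceq$ and $\preceq^\circ$ coincide on $W\setminus D$. Moreover, every gain comes from a loss with the same $R$. Taking $R=\emptyset$, we see that $D$ lies within one $\preceq$-level. Now let $y\notin D$ and $R=\{y\}$. If $y$ is strictly below $D$ in $\preceq$, then $K=\emptyset$ and there are no losses, although $D$ is a gain. If $y$ is tied with $D$, then $K=D$, and $E$ is a gain by (ii). But $E$ is not of the form $Z\cup E$ with $Z$ non-empty and disjoint from $E$. Both cases are thus impossible. So $D$ is the first level of $\preceq$, and ${\preceq}={\preceq^\circ}$.
\end{proof}

\begin{corollary}
Give each subset of $W$ a positive weight, with supersets weighing at least as much as their subsets. On every instance, $\stq$ is the unique tpo whose agreement set has maximal weight. In particular, it uniquely maximises $\sh_p$ for each $p\geq1/2$.
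\end{corollary}

\begin{proof}
By Proposition \ref{pareto}, Theorem \ref{main} applies with ${\preceq^\circ}={\stq}$. For any other tpo, $f$ decreases no weight and omits a set of positive weight. The weights $p^{|S|}q^{|W\setminus S|}$ satisfy the hypothesis when $p\geq q$.
\end{proof}

For the next two results, the worlds lie in $S$ independently, with probabilities in $(0,1)$. Call a non-empty $T\subseteq U\subseteq W$ \emph{$\gamma$-good in $U$} if
\[
\Pr\bigl(S\cap T\neq\emptyset\text{ and }H(S)=S\cap T\mid S\subseteq U\bigr)\;\geq\;\gamma\,\Pr\bigl(S\cap T\neq\emptyset\mid S\subseteq U\bigr).
\]
Conditioning on $S\subseteq U$ does not change the distribution of $S\cap U$.

\begin{lemma}\label{levels}
Let $\gamma<1$. If each level $T_i$ of $\langle T_1,\dots,T_k\rangle$ is $\gamma$-good in $U_i=T_i\cup\dots\cup T_k$, then this tpo has share greater than $\gamma$.
\end{lemma}

\begin{proof}
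The events `$S\subseteq U_i$ and $S\cap T_i\neq\emptyset$' partition the event $S\neq\emptyset$. On the $i$th of them, the minimal worlds of $S$ form the set $S\cap T_i$. The empty set is in every agreement set, so the share is at least $\gamma\Pr(S\neq\emptyset)+\Pr(S=\emptyset)>\gamma$.
\end{proof}

\begin{proposition}
Let each world $w$ lie in $S$ independently with probability $p_w\in[p,1)$, where $p>0$. On every instance, some tpo whose first level includes $H(W)$ has share greater than $c(p)$.
\end{proposition}

\begin{proof}
Choose $s$ with $c_s(p)=c(p)$, and put
\[
\rho=p/q,\qquad t=s\rho,\qquad \Lambda=(1+\rho)^s,\qquad \gamma=c(p)=\frac{t^2}{\Lambda^2-1}.
\]
Since $\Lambda\geq1+t$, we have $\gamma<1$. We show that every non-empty $U\subseteq W$ has a $\gamma$-good subset $T\supseteq H(U)$. Removing such sets in succession and applying Lemma \ref{levels} then proves the proposition. From now on we condition on $S\subseteq U$.

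\medskip\noindent\emph{Step 1: two linear orders.}
A \emph{block} is a level of the restriction of $\preceq_1$ to $U\cap X$ or to $U\cap Y$. The worlds of a block are tied in both tpos. So the order $\lhd$ of Proposition \ref{pareto} induces a partial order on blocks, in which the blocks of each side form a chain.

Extend it to $<_X$ by placing the $X$-block first in each incomparable pair. This relation is a linear order, because it has no $3$-cycle. Indeed, a $3$-cycle would have the form $\alpha<_X\alpha'<_X\beta<_X\alpha$ or $\beta<_X\beta'<_X\alpha<_X\beta$, with $X$-blocks $\alpha,\alpha'$ and $Y$-blocks $\beta,\beta'$. The first gives $\beta\lhd\alpha\lhd\alpha'$, contradicting $\alpha'<_X\beta$. The second gives $\beta\lhd\beta'\lhd\alpha$, contradicting $\alpha<_X\beta$. Define $<_Y$ symmetrically.

For non-empty $S$, let $\beta_X$ and $\beta_Y$ be the first blocks that $S$ meets in $<_X$ and in $<_Y$. Then
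\begin{equation}\label{first}
H(S)=S\cap(\beta_X\cup\beta_Y).
\end{equation}
To see this, consider the lowest block that $S$ meets on each side. If only one side is met, or the two blocks are comparable, both orders select the one minimal block. Otherwise both blocks are minimal and each order selects one of them. Proposition \ref{pareto} now gives \eqref{first}.

\medskip\noindent\emph{Step 2: a sufficient condition.}
Let $r_\beta=\Pr(S\text{ meets }\beta)/\Pr(S\text{ misses }\beta)$, so that $r_\beta\geq\rho$. For initial segments $I$ of $<_X$ and $J$ of $<_Y$, let $T$ be the union of the blocks in $I\cup J$, and put
\[
a=\sum_{\beta\in I\setminus J}r_\beta,\qquad b=\sum_{\beta\in J\setminus I}r_\beta,\qquad d=\sum_{\beta\in I\cap J}r_\beta,\qquad N=\prod_{\beta\in I\cup J}(1+r_\beta).
\]
The set $S$ meets $T$ with probability $(N-1)/N$. It meets exactly one block of $I$ and exactly one block of $J$ with probability $(d+ab)/N$, and in that event \eqref{first} gives $H(S)=S\cap T$. So it suffices to find $I,J$, not both empty, with
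\[
\Phi(I,J):=d+ab-\gamma(N-1)\geq0 .
\]
For such a pair neither segment is empty, since otherwise $d+ab=0<\gamma(N-1)$. Hence $T\supseteq H(U)$, by \eqref{first} applied to $U$.

Suppose first that $r:=\sum_\beta r_\beta\leq t$, and let $I$ and $J$ contain all blocks. There are at most $s$ blocks, so $N\leq(1+r/s)^s$ by the arithmetic--geometric mean inequality. By convexity, $N-1\leq(r/t)(\Lambda-1)$. Thus $\gamma(N-1)\leq rt/(\Lambda+1)\leq r=d$, and we are done. We may therefore assume $\sum_\beta r_\beta>t$.

\medskip\noindent\emph{Step 3: random rounding.}
Distribute a budget of $t$ over the blocks in the order $<_X$, giving each block $\beta$ the amount $r_\beta$, or whatever remains if that is less. Call these amounts $u_\beta$. They sum to $t$, and at most one block is \emph{fractional}, meaning $0<u_\beta<r_\beta$. All non-zero amounts except possibly the last are at least $\rho$, so there are at most $s$ of them. Define $v_\beta$ in the same way from $<_Y$. The arithmetic--geometric mean inequality gives
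\begin{equation}\label{amgm}
\prod_\beta(1+u_\beta)\leq\Lambda,\qquad\prod_\beta(1+v_\beta)\leq\Lambda .
\end{equation}

Let $\theta,\theta'$ be uniform on $(0,1)$. Take them equal if the same block is fractional for both $u$ and $v$, and independent otherwise. Define random initial segments
\[
I=\{\beta\mid u_\beta>\theta r_\beta\},\qquad J=\{\beta\mid v_\beta>\theta'r_\beta\}.
\]
The \emph{status} of a block records whether it lies in $I$ and whether it lies in $J$. At most two blocks have a non-constant status, and if there are two, they are governed by independent variables. So the statuses of the blocks are mutually independent. Also, with $z_\beta=\min\{u_\beta,v_\beta\}$,
\begin{gather*}
r_\beta\Pr(\beta\in I\cap J)=z_\beta,\\
r_\beta\Pr(\beta\in I\setminus J)=u_\beta-z_\beta,\qquad
r_\beta\Pr(\beta\in J\setminus I)=v_\beta-z_\beta .
\end{gather*}
These equations are immediate unless $\beta$ is fractional for both $u$ and $v$, and then they follow from $\theta=\theta'$.

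Let $z=\sum_\beta z_\beta$. Then $\mathbb{E}d=z$ and $\mathbb{E}a=\mathbb{E}b=t-z$. Furthermore, $\mathbb{E}(ab)=\mathbb{E}a\,\mathbb{E}b$. The terms for two different blocks agree by independence, and the diagonal terms vanish on both sides because $(u_\beta-z_\beta)(v_\beta-z_\beta)=0$. Hence
\begin{equation}\label{num}
\mathbb{E}(d+ab)=z+(t-z)^2=\frac{t^2+z(1-t+z)^2}{1+z}\geq\frac{t^2}{1+z}.
\end{equation}
By independence and \eqref{amgm},
\[
\mathbb{E}N=\prod_\beta\bigl(1+\max\{u_\beta,v_\beta\}\bigr)=\prod_\beta\frac{(1+u_\beta)(1+v_\beta)}{1+z_\beta}\leq\frac{\Lambda^2}{1+z}.
\]
It follows that $\gamma\,\mathbb{E}(N-1)\leq\gamma(\Lambda^2-1)/(1+z)=t^2/(1+z)$. With \eqref{num}, this gives $\mathbb{E}\Phi\geq0$. Finally, $\Phi(\emptyset,\emptyset)=0$, and $I$ is non-empty with positive probability. So some outcome $(I,J)\neq(\emptyset,\emptyset)$ has $\Phi(I,J)\geq0$.
\end{proof}

\begin{theorem}
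For every $p\in(0,1)$:
(a) the guarantee of the class of all tpos is $c(p)$;
(b) the guarantee of the tpos satisfying HI is $\min\{p,\,p^2+q^2c(p)\}$;
(c) the guarantee of the tpos satisfying CR$\div$1,2 is $p/(2-p)$, and $\sh_p(\stq)>p/(2-p)$ on every instance.
Each infimum is approached by instances in which revision is lexicographic and $A\in[\Psi]$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} For (a), apply Proposition \ref{batch}. For the other parts, fix a non-empty $U$ and condition on $S\subseteq U$. Let $P=\min(\preceq_1,U)$ and $Q=\min(\preceq_2,U)$, and let $\xi,\eta\in[p,1]$ be the probabilities that $S$ meets $P$ and $Q$, respectively. The probability that $S$ misses both is $q^{|P\cup Q|}\geq(1-\xi)(1-\eta)$. By inclusion--exclusion, it meets both with probability at least $\xi\eta$. When it does, $H(S)=S\cap(P\cup Q)$.

For (c), note that
\[
\frac{\xi\eta}{1-(1-\xi)(1-\eta)}=\frac1{1/\xi+1/\eta-1}\geq\frac p{2-p}.
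\]
So $H(U)=P\cup Q$ is $p/(2-p)$-good in $U$, and Lemma \ref{levels} applies to $\stq$, which satisfies CR$\div$1,2.

For (b), take $U=W$, make $P\cup Q$ the first level, and order any remaining worlds by Proposition \ref{batch}. The share is at least $\xi\eta+(1-\xi)(1-\eta)c(p)$. This expression is affine in each variable, so its minimum on $[p,1]^2$ is attained at a corner. The values at the corners are $p^2+q^2c(p)$, $p$ and $1$.

\medskip\noindent\emph{Upper bounds.} Let $\preceq_\Psi$ be the linear order $x_1\prec\dots\prec x_m\prec y_1\prec\dots\prec y_m$, let $X=\mods{A}=\{x_1,\dots,x_m\}$, and revise lexicographically. Except with probability at most $2q^m$, the set $S$ meets both sides, and then $H(S)$ consists of one world from each side.

Consider any tpo $\preceq$. Suppose that its $i$th level has $s_i$ worlds from $X$ and $t_i$ from $Y$, and that the earlier levels have $n_i$ worlds in total. If $S$ meets both sides and lies in $\Ag(\preceq)$, then it contains exactly one world from each side in the first level that it meets. Therefore
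\begin{equation}\label{upper}
\sh_p(\preceq)\leq2q^m+\sum_iq^{n_i}\,s_it_i\,p^2q^{s_i+t_i-2}.
\end{equation}
For integers $s,t\geq1$ we have $(1-q^{s+t})^2-(1-q^{2s})(1-q^{2t})=(q^s-q^t)^2\geq0$, and so
\[
st\,p^2q^{s+t-2}=\sqrt{c_s(p)c_t(p)(1-q^{2s})(1-q^{2t})}\leq c(p)(1-q^{s+t}).
\]
The bound is trivial if $st=0$. Hence the $i$th term of the sum in \eqref{upper} is at most $c(p)(q^{n_i}-q^{n_{i+1}})$, and the sum is at most $c(p)$. Letting $m\to\infty$ proves (a).

Under CR$\div$1,2 we have $s_i,t_i\leq1$, so $c(p)$ can be replaced in this estimate by $c_1(p)=p/(2-p)$. This proves (c).

Under HI the first level is $\{x_1,y_1\}$, so the sum is at most $p^2+q^2c(p)$. For the other bound in (b), alter the instance by tying all worlds of $X$. HI now makes $X\cup\{y_1\}$ the first level. Agreement then fails whenever $S$ meets both sides and omits $y_1$, so the share is at most $p+2q^m$. Letting $m\to\infty$ in both instances proves (b).
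\end{proof}

\begin{corollary}
(a) $c(p)=p/(2-p)$ iff $p\geq1-1/\sqrt3$. In particular, $c(1/2)=1/3$.
(b) Let $\kappa=\max_{\lambda>0}\lambda^2/(e^{2\lambda}-1)$. For every instance and all independent probabilities $p_w\in(0,1)$, some tpo has share at least $\kappa$. This is false for every larger constant.
\end{corollary}

\begin{proof}
For (a), put $\tau=q^{-2}$, so that the condition on $p$ reads $\tau\geq3$. We have
\[
\frac{c_s(p)}{c_1(p)}=\frac{s^2}{1+\tau+\dots+\tau^{s-1}}.
\]
If $\tau\geq3$, the denominator is at least $1+3+\dots+(2s-1)=s^2$. If $\tau<3$, then $c_2(p)>c_1(p)$.

For (b), put $g(\lambda)=\lambda^2/(e^{2\lambda}-1)$ and $h=-\ln q$. Then $c_s(p)=\bigl((e^h-1)/h\bigr)^2g(sh)$. The function $g$ is continuous and tends to $0$ at both ends of $(0,\infty)$, so it attains its maximum $\kappa$. As $p\to0$, the first factor tends to $1$ and the spacing $h$ of the points $sh$ tends to $0$. Hence $c(p)\to\kappa$. For fixed probabilities $p_w$, Proposition \ref{batch} shows that the largest share exceeds $c(p)$ for every $p\leq\min_wp_w$, so it is at least $\kappa$. Theorem \ref{guar}(a), for small $p$, excludes any larger constant.
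\end{proof}

\begin{theorem}
Let $n\geq2$ and $p\in(0,1)$.
(a) $\stq$ maximises $\sh_p$ among the tpos satisfying $\oplus$UB, for every profile of $n$ tpos on a finite set, iff $p^n+q^n\geq q$. It is then the unique maximiser. The same holds among the TeamQueue outputs.
(b) $\stq$ maximises $\sh_p$ among all tpos, for every such profile, iff $2p^n+q^n\geq1$. It is the unique maximiser if this inequality is strict.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\preceq$ be a rival of the relevant kind. We use induction on $|W|$ and the decomposition preceding Lemma \ref{exch}. Here $D=P_1\cup\dots\cup P_n$, with $P_i=\min(\preceq_i,W)$. The inductive hypothesis covers the sets that miss $D$. It is therefore enough to show, for each $R$, that the random set $Z=S\cap D$ is at least as likely to be a gain as a loss.

By Lemma \ref{exch} we may assume that $R$ and $K$ are non-empty. Let $h$ be the probability that $Z$ meets $K$, let $g$ be the probability that it is a gain meeting $K$, and let $\ell$ be the probability that it is a loss. We claim that, if $K$ is covered by $k$ of the sets $P_i$, then
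\begin{equation}\label{gain}
g\geq h\,\frac{p^n}{1-q^k}.
\end{equation}
After renumbering, partition $K$ into non-empty sets $K_j\subseteq P_j$ for $j=1,\dots,r$, where $r\leq k$. Let $\xi_j\geq p$ be the probability that $Z$ meets $K_j$, so that $h=1-\prod_j(1-\xi_j)$. If $Z$ meets each of $K_1,\dots,K_r,P_{r+1},\dots,P_n$, then $H(Z\cup R)=Z$, and $Z$ is a gain by Lemma \ref{exch}(ii). Harris's inequality \cite{harris} states that, under a product distribution, the probability of an intersection of increasing events is at least the product of their probabilities. Hence
\[
\frac gh\geq p^{n-r}\,\frac{\prod_j\xi_j}{1-\prod_j(1-\xi_j)}.
\]
As a function of a single $\xi_j$, the last fraction has the form $\alpha\xi_j/(1-\delta+\delta\xi_j)$ with $\alpha>0$ and $0\leq\delta\leq1$, so it is non-decreasing. Replacing every $\xi_j$ by $p$ gives $g/h\geq p^n/(1-q^r)$, and \eqref{gain} follows.

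In case (a), $K$ misses some $P_i$. Otherwise $H(K\cup R)=K$, while $\min(\preceq,K\cup R)$ includes $M$, contrary to $\oplus$UB. So we may take $k=n-1$, and the hypothesis $p^n\geq q(1-q^{n-1})$ gives $g\geq qh$. A loss is a non-empty subset of $K$, and $K\neq D$, so $\ell\leq qh\leq g$.

In case (b), take $k=n$. The hypothesis gives $g\geq h/2$. Every loss meets $K$, so $\ell\leq h-g\leq g$. If the hypothesis is strict, then $\ell<g$.

\medskip\noindent\emph{Uniqueness.} Suppose that $\sh_p(\preceq)=\sh_p(\stq)$, with the hypothesis strict in case (b). Then equality holds in each comparison above. So the tpos coincide on $W\setminus D$ by induction, and gains and losses are equally likely for every $R$. Taking $R=\emptyset$ shows that $D$ lies within one $\preceq$-level. Suppose that some $y\notin D$ is weakly below that level. In case (a) this violates $\oplus$UB on $D\cup\{y\}$. In case (b), take $R=\{y\}$. If $y$ is strictly below $D$, then $D$ is a gain and there are no losses. If it is tied with $D$, then $K\neq\emptyset$ and $\ell<g$. Both alternatives contradict equality. So $D$ is the first level of $\preceq$, and ${\preceq}={\stq}$.

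\medskip\noindent\emph{Necessity.} Let $W$ be the disjoint union of $\{w\}$, $F=\{d_1,\dots,d_n\}$ and a set $G$ of size $m\geq1$. Take
\[
{\preceq_i}=\langle\{w\},\{d_i\},(F\cup G)\setminus\{d_i\}\rangle,\qquad\text{so that}\qquad{\stq}=\langle\{w\},F,G\rangle .
\]
Every tpo with first level $\{w\}$ agrees with $H$ on the sets that contain $w$, so we condition on $w\notin S$. Then $H(S)=F$ if $F\subseteq S$, and $H(S)=S$ otherwise. Thus $\stq$ fails exactly when $S$ meets $G$ and $\emptyset\neq S\cap F\neq F$. This has probability $(1-p^n-q^n)(1-q^m)$.

For (a), the tpo $\preceq_1$ is a TeamQueue output, obtained by selecting all orderings at the first step and only the first ordering afterwards. It can fail only if $d_1\in S$, so it fails with probability at most $p$. If $p^n+q^n<q$, then $p<1-p^n-q^n$, and $\preceq_1$ beats $\stq$ for large $m$.

For (b), the tpo $\langle\{w\},F\cup G\rangle$ fails with probability $p^n(1-q^m)$. It beats $\stq$ whenever $2p^n+q^n<1$.
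\end{proof}

\end{document}
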